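# Estimating Rényi Entanglement Entropies with Incoherent Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Wadhwa [LW26] determined how many single-copy measurements are needed to estimate the purity of a $d$-dimensional state $\rho$ to relative error $\varepsilon$. A main use of this task is to measure the entanglement of a pure state $\psi\in\mathbb C^d\otimes\mathbb C^d$ with marginal $\rho$. In that setting the experimenter holds both halves of $\psi$. We ask whether measuring the other half helps.

For every fixed $\delta>0$, we show that the copy complexity with adaptive single-copy measurements on all of $\psi$ lies between
$$
\Omega\Big(\min\Big\{\frac{d^{3/2}}{\varepsilon},\,d^{2-\delta}\Big\}+\frac{\sqrt d}{\varepsilon^2}\Big)
\quad\text{and}\quad
O\Big(\min\Big\{\frac{d^{3/2}}{\varepsilon},\,d^{2}\Big\}+\frac{\sqrt d}{\varepsilon^2}\Big).
$$
Thus the other half is useless until there are almost enough copies to learn $\psi$. With that many copies, it makes non-adaptive single-copy measurements as good as collective ones. We also determine the complexity of estimating $\operatorname{tr}(\rho^q)$ for every integer $q\ge3$. It is $d^{2-o(1)}+\Theta(d^{1-1/q}/\varepsilon^2)$, so even constant precision costs nearly as much as tomography of $\psi$.

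The obstacle to these lower bounds is that the outcome probabilities of a pure state can be arbitrarily small. We overcome it using the fact that, under a Gaussian prior, every posterior has a rapidly decaying Fourier transform.

## 1 Introduction

Let $\psi\in\mathbb C^d\otimes\mathbb C^d$ be a pure state of systems $A$ and $B$, and let $\rho=\operatorname{tr}_B\psi\psi^\dagger$. The moments $P_q=\operatorname{tr}(\rho^q)$ determine the Rényi entanglement entropies $\frac1{1-q}\log P_q$, and relative error in $P_q$ corresponds to additive error in the entropy. Randomized-measurement experiments estimate $P_2$ from *incoherent* measurements, which act on one copy at a time and retain no quantum information [BEJ+19].

When only $A$ is measured, Lee and Wadhwa [LW26] showed that estimating $P_2$ takes $\Theta(d^{3/2}/\varepsilon+d/\varepsilon^2)$ non-adaptive measurements. They also showed that adaptivity improves this to $\Theta(d^2/\varepsilon+\sqrt d/\varepsilon^2)$ for $\varepsilon\le1/d$. These lower bounds do not apply to an experiment that also measures $B$, possibly in bases entangled across the cut. We study that model.

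**Definition 1.1 (Entanglement estimation).** An algorithm solves *$(q,d,\varepsilon)$-entanglement estimation* if, given copies of any pure $\psi\in\mathbb C^d\otimes\mathbb C^d$, it outputs $\hat P$ with $\Pr[|\hat P-P_q|\le\varepsilon P_q]\ge2/3$. We write $n_q(d,\varepsilon)$ for the least number of copies that suffices when each whole copy is measured with an arbitrary, adaptively chosen POVM.

For collective measurements, access to $B$ is worthless: it can be simulated from copies of $\rho$ in any task that depends only on the spectrum [CWZ24, TWZ25]. The simulation acts jointly on all copies, so it leaves the incoherent case open.

> **Question 1.** *Does measuring both halves reduce the number of incoherent measurements needed to estimate entanglement?*

> **Question 2.** *Does the polynomial advantage of adaptivity survive when both halves are measured?*

### 1.1 Our results

We begin with purity.

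**Theorem 1.2 (Order two).** *Fix $\delta\in(0,1)$. For large $d$ and all $\varepsilon$ below an absolute constant,*
$$
\Omega\Big(\min\Big\{\frac{d^{3/2}}{\varepsilon},d^{2-\delta}\Big\}+\frac{\sqrt d}{\varepsilon^2}\Big)\le n_2(d,\varepsilon)\le O\Big(\min\Big\{\frac{d^{3/2}}{\varepsilon},d^{2}\Big\}+\frac{\sqrt d}{\varepsilon^2}\Big).
$$
*The upper bound is achieved non-adaptively.*

The bounds match up to constants for $\varepsilon\ge d^{-1/2+\delta}$ and for $\varepsilon\le d^{-3/4}$. In between they match up to a factor $d^{o(1)}$, which we do not determine. The table compares the three models.

| Precision | Adaptive, $A$ only [LW26] | Adaptive, $A$ and $B$ | Collective [AISW20] |
|---|---|---|---|
| $\varepsilon\ge d^{-1/2+\delta}$ | $d^{3/2}/\varepsilon$ | $d^{3/2}/\varepsilon$ | $d/\varepsilon$ |
| $d^{-3/4}\le\varepsilon\le d^{-1/2}$ | $d/\varepsilon^2$ | $d^{2-o(1)}$ | $\sqrt d/\varepsilon^2$ |
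| $d^{-1}\le\varepsilon\le d^{-3/4}$ | $d/\varepsilon^2$ | $\sqrt d/\varepsilon^2$ | $\sqrt d/\varepsilon^2$ |
| $d^{-3/2}\le\varepsilon\le d^{-1}$ | $d^2/\varepsilon$ | $\sqrt d/\varepsilon^2$ | $\sqrt d/\varepsilon^2$ |
| $\varepsilon\le d^{-3/2}$ | $\sqrt d/\varepsilon^2$ | $\sqrt d/\varepsilon^2$ | $\sqrt d/\varepsilon^2$ |

This answers Question 1: the second half saves nothing at low precision, and up to a factor $\sqrt d$ at higher precision. The change is abrupt. With $d^{2-\delta}$ copies the error cannot reach $d^{-1/2}$, while $O(d^2)$ copies give error $d^{-3/4}$. The answer to Question 2 is no, since adaptivity now saves at most a factor $d^{o(1)}$.

For higher orders, the regime below $d^{2-o(1)}$ copies disappears.

**Theorem 1.3 (Higher orders).** *Fix an integer $q\ge3$ and $\delta\in(0,1)$. For large $d$ and all $\varepsilon$ below a constant depending on $q$,*
$$
\Omega\Big(d^{2-\delta}+\frac{d^{1-1/q}}{\varepsilon^2}\Big)\le n_q(d,\varepsilon)\le O\Big(d^{2}+\frac{d^{1-1/q}}{\varepsilon^2}\Big).
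$$
*The upper bound is achieved non-adaptively.*

The von Neumann entropy and the non-integer orders require $\widetilde\Omega(d^2)$ copies even collectively ([Wan26]; see [CW26, Table 1]). Hence, among all orders in $(0,\infty)$, *two is the only one* whose entanglement entropy can be estimated incoherently with polynomially fewer copies than tomography of $\psi$.

### 1.2 Technical overview

#### 1.2.1 The estimator

We run pure-state tomography $2q$ times independently and substitute the results for the $2q$ occurrences of $\psi$ in $\operatorname{tr}(\rho^q)$. Dividing by pairwise overlaps cancels the unknown phase and shrinkage of each estimate. What remains is isotropic noise, whose effect on $P_q$ is much smaller than its norm.

#### 1.2.2 Lower bound ideas

**Hard instances.** We take $\psi$ proportional to a Gaussian vector $g$ with covariance $\Sigma\otimes I$, where $\Sigma$ is itself random. We move the law of $\Sigma$ along a path and differentiate the algorithm's acceptance probability. The derivative expands into polynomials in matrices of the form
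$$
\sum_i\frac{\phi_i\phi_i^\dagger}{|\phi_i^\dagger g|^2}-(\text{mean}),
$$
where the $\phi_i$ are the measurement outcomes.

**Small denominators.** Adding white noise to the state would keep these denominators away from zero, but our states must be exactly pure. We instead multiply each summand by a factor $1-\cos(K\operatorname{Re}\phi_i^\dagger g)$, which cancels the singularity. With well-separated frequencies $K$, a product of such factors equals $1$ plus rapidly oscillating terms, as in a classical Riesz product. Every posterior of $g$ averages these terms to almost zero. We may therefore work with bounded matrix martingales.

**Using the cut.** The polynomials are tensor networks with separate edges for $A$ and $B$. Because the martingales have rank-one jumps, we improve the generic second-moment bound by a factor $d$ for networks with two vertices, and by $d^2$ for larger ones. These savings give the exponents $3/2$ and $2$. A separate argument removes the logarithmic losses from the leading term.

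### 1.3 Related work

**Moment estimation.** The collective complexity is $\Theta(d^{2-2/q}/\varepsilon^{2/q}+d^{1-1/q}/\varepsilon^2)$ [AISW20]. Through [CWZ24, TWZ25], this is the best earlier lower bound on $n_q$ that we know. At constant precision it gives $\Omega(d)$ for $q=2$ and $\Omega(d^{4/3})$ for $q=3$. Incoherent relative-error estimators acting on $\rho$ appear in [PTTW26, LW26]. The $d^{3/2}/\varepsilon$ lower bound in that setting comes from mixedness testing [CHLL22].

**Access to purifications.** Liu, Gong, Du and Cai [LGDC24] showed that a purifying system of constant dimension can save exponentially many incoherent measurements, because one can measure the small side. A balanced cut has no small side. Our estimator is closest to that of Chen and Wang [CW26], who apply collective tomography to random purifications and remove the bias by extrapolation.

**Adaptive lower bounds.** The closest technique is Liu's lower bound for additive-error moment estimation [Liu26]. The following ingredients of our proof appear there:

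- interpolation with matched low moments, and a Gaussian cycle expansion;
- random colouring of the outcomes;
- a Golden–Thompson bound on sums of outcomes;
- the halving recursion of Lemma 4.8.

His hard states are at least half white noise, which makes his martingale increments bounded. What we add is the treatment of exactly pure states (Lemmas 4.7 and 4.10) and the bipartite analysis (Lemmas 4.4 and 4.9).

## 2 Preliminaries

Put $N=d^2$. We write $|x|$ for the length of a vector, $\|\cdot\|_2$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_\infty$ for the operator norm. The notation $\widetilde O$ hides powers of $\log d$. Hidden constants and powers may depend on fixed parameters such as $q$ and $\delta$, but not on the algorithm.

For $x\in\mathbb C^d\otimes\mathbb C^d$, let $[x]$ be its $d\times d$ coefficient matrix, so that $\operatorname{tr}_B(xy^\dagger)=[x][y]^\dagger$. Partial traces contract the trace norm, so every partial trace of $xy^\dagger$ has Frobenius norm at most $|x||y|$.

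Any POVM is a rank-one POVM followed by classical processing. We describe a rank-one POVM by a measure $\mu$ on unit vectors with $\int\phi\phi^\dagger d\mu=I$. For every matrix $M$,
$$
\int|\phi^\dagger M\phi|^2d\mu\le\int|M\phi|^2d\mu=\|M\|_2^2. \tag{2.1}
$$

**Fact 2.1 ([GKKT20]).** *Apply the uniform POVM to $m$ copies of a state $\omega$ on $\mathbb C^N$. Let $\hat\omega$ be the average of $(N+1)\phi\phi^\dagger-I$ over the outcomes. For absolute constants $c_1,c_2>0$ and all $t\in(0,1]$,*
$$\Pr[\|\hat\omega-\omega\|_\infty\ge t]\le2e^{c_1N-c_2mt^2}.$$

Let $\mathcal{CN}(0,C)$ be the circular complex Gaussian law with covariance $C$. Let $V_\sigma$ permute tensor factors, and put $\Pi_j=\sum_{\sigma\in S_j}V_\sigma$. Wick's formula states that $\mathbb E(gg^\dagger)^{\otimes j}=C^{\otimes j}\Pi_j$.

For holomorphic polynomials in $g\sim\mathcal{CN}(0,C)$, set $\langle F,G\rangle_C=\mathbb E[\overline FG]$. Let $z_\phi=\phi^\dagger g$, and use the same symbol for multiplication by this linear form. Its adjoint $z_\phi^*$ is differentiation along $C\phi$, so $[z_\phi^*,z_{\phi'}]=\phi'^\dagger C\phi$.

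The next fact is the standard smoothness of the Husimi function [CG69].

**Fact 2.2.** *For all holomorphic polynomials $F,G$ and all $\kappa\in\mathbb C^N$,*
$$
\big|\mathbb E[\overline FG\,e^{i\operatorname{Re}z_\kappa}]\big|\le e^{-\kappa^\dagger C\kappa/8}\,\|F\|_C\|G\|_C .
$$

*Proof.* The expectation is $\langle F,e^{iz_\kappa^*/2}e^{iz_\kappa/2}G\rangle_C$. By the commutation relation, this operator is $e^{-\kappa^\dagger C\kappa/8}$ times the unitary $e^{i(z_\kappa+z_\kappa^*)/2}$. ∎

## 3 Non-adaptive estimator

**Theorem 3.1.** *For every fixed $q\ge2$, non-adaptive incoherent measurements solve $(q,d,\varepsilon)$-entanglement estimation with $O(d^2+d^{1-1/q}/\varepsilon^2)$ copies.*

This is the upper bound of Theorem 1.3. It gives the upper bound of Theorem 1.2 for $\varepsilon\le d^{-1/2}$. For larger $\varepsilon$ we discard $B$ and use the non-adaptive $O(d^{3/2}/\varepsilon+d/\varepsilon^2)$ estimator of [LW26].

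Apply Fact 2.1 to $2q$ batches of $m$ copies, and let $\hat\psi_i$ be a top eigenvector of the $i$th estimate. Output
$$
\hat P=\operatorname{Re}\operatorname{tr}\prod_{i=1}^q\frac{[\hat\psi_{2i-1}][\hat\psi_{2i}]^\dagger}{\hat\psi_{2i}^\dagger\hat\psi_{2i-1}} .
$$
Rescaling any $\hat\psi_i$ leaves $\hat P$ unchanged. The following lemma controls the numerator.

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_{2q}$ be independent, with $\mathbb E\xi_i\xi_i^\dagger\preceq\eta I$ and $\eta\le d^{-2}$. Then*
$$
\mathbb E\Big|\operatorname{tr}\prod_{i=1}^q[\psi+\xi_{2i-1}][\psi+\xi_{2i}]^\dagger-P_q\Big|^2=O(\eta\,d^{1-1/q})\,P_q^2 .
$$

*Proof of Theorem 3.1.* By Fact 2.1, with probability $0.9$ all $2q$ estimates have operator-norm error at most $t=O(\sqrt{N/m})$. Condition on this event. Take $m=K(d^2+d^{1-1/q}/\varepsilon^2)$ with $K$ large, so that $t\le1/4$.

The top eigenvalue is at least $1-t$, so the component of $\hat\psi_i$ orthogonal to $\psi$ has length at most $t/(1-t)$. After rescaling, $\hat\psi_i=\psi+\xi_i$ with $\xi_i\perp\psi$ and $|\xi_i|\le2t$.

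The $\xi_i$ are still independent, and their laws are invariant under unitaries fixing $\psi$. Hence $\mathbb E\xi_i\xi_i^\dagger\preceq\eta I$ with $\eta=4t^2/(N-1)=O(1/m)$.

By Lemma 3.2, the numerator has relative mean squared error $O(\varepsilon^2/K)$. Each denominator is $1+\xi_{2i}^\dagger\xi_{2i-1}$, and $\mathbb E|\xi_{2i}^\dagger\xi_{2i-1}|^2\le\eta^2N\le\eta$. Markov's inequality completes the proof. ∎

*Proof of Lemma 3.2.* Expand the product, and consider a term containing $s\ge1$ of the $\xi_i$. They cut the cyclic product into $s$ gaps, of lengths $l_1,\dots,l_s\ge0$ with sum $2q-s$. The term is a multilinear form in the $\xi_i$ or their conjugates, whose coefficient tensor is the tensor product of the gaps. Its second moment is therefore at most $\eta^s\prod_i\operatorname{tr}\rho^{l_i}$, where $\operatorname{tr}\rho^0=d$.

Let $x=P_q^{1/q}\ge d^{-1+1/q}$. Comparison of Schatten norms gives $\operatorname{tr}\rho^l\le d^{1-\min(l,q)/q}x^l$. Also $\sum_i\min(l_i,q)\ge\min(2q-s,q)$. The second moment divided by $P_q^2$ is thus at most
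$$
(\eta d/x)^s\,d^{-\min(2q-s,\,q)/q}\le(\eta d^2)^s\,d^{-\min(2,\,1+s/q)}\le\eta\,d^{1-1/q}.
$$
There are fewer than $4^q$ terms. ∎

## 4 Adaptive lower bounds

The term in $\varepsilon^{-2}$ follows from [AISW20, CWZ24]. We include a short direct proof.

**Proposition 4.1.** *For fixed $q\ge2$, large $d$ and $\varepsilon\le1/10$, we have $n_q(d,\varepsilon)=\Omega(d^{1-1/q}/\varepsilon^2)$.*

*Proof.* The state $\sqrt x\,|11\rangle+\sqrt{(1-x)/(d-1)}\sum_{i\ge2}|ii\rangle$ has $P_q=x^q+(1-x)^q(d-1)^{1-q}$. Compare $x_0=d^{-1+1/q}$ with $x_1=(1+10\varepsilon)x_0$. The first moment is at most $3x_0^q$, and the second exceeds it by at least $10\varepsilon x_0^q$. So an estimator distinguishes the two states. The angle between them is $O(\varepsilon\sqrt{x_0})$, so their $n$-fold tensor powers have trace distance $O(\varepsilon\sqrt{nx_0})$. ∎

Our main lower bound supplies the remaining terms of Theorems 1.2 and 1.3.

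**Theorem 4.2.** *Fix $\delta\in(0,1)$ and $q\geq 2$. For large $d$ and small $\varepsilon$,*
$$
n_2(d,\varepsilon)=\Omega\big(\min\{d^{3/2}/\varepsilon,\,d^{2-\delta}\}\big),\qquad n_q(d,\varepsilon)=\Omega(d^{2-\delta})\quad\text{if }q\ge3.
$$

Section 4.1 reduces the theorem to bounds on certain derivatives. Section 4.2 proves those bounds, and Section 4.3 concludes.

### 4.1 Reduction to derivative bounds

**The instances.** Let $W_i=G_iG_i^\dagger/d$ for $i=0,1,2$, where the $G_i$ are independent $d\times d$ standard complex Gaussian matrices. For $a,b\in[0,1/4]$ define
$$
\Sigma_{a,b}=(1-a-b)I+aW_1+bW_2,\qquad[g]=\Sigma_{a,b}^{1/2}G_0,\qquad\psi=g/|g|.
$$
Given $\Sigma=\Sigma_{a,b}$, the vector $g$ has law $\mathcal{CN}(0,S)$ with $S=\Sigma\otimes I$. We always have $\Sigma\succeq I/2$. Except with probability $e^{-\Omega(d)}$, we also have $\|W_1\|_\infty,\|W_2\|_\infty\le5$, and hence $\Sigma\preceq3I$.

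**Lemma 4.3.** *With probability at least $0.99$, $d^{q-1}P_q=m_q(a,b)+O(1/d)$. Here $m_q$ is a polynomial with nonnegative coefficients in the numbers $\kappa_j=a^j+b^j$ for $2\le j\le q$, and it contains the monomial $\kappa_q$. In particular, $m_2=2+a^2+b^2$.*

*Proof.* With $\tau=\frac1d\operatorname{tr}$, we have $d^{q-1}P_q=\tau((\Sigma W_0)^q)/\tau(\Sigma W_0)^q$. We use a standard consequence of the genus expansion [MS17]. The normalized trace of a fixed word in the $W_i$ has variance $O(d^{-2})$. Its mean is within $O(d^{-2})$ of its value on freely independent variables whose free cumulants all equal $1$.

In that limit, $\Sigma$ has free cumulants $1,\kappa_2,\kappa_3,\dots$, and
$$
\tau((\Sigma W_0)^q)=\sum_\pi\prod_{V\in\pi}\tau(\Sigma^{|V|}),
$$
where $\pi$ runs over the noncrossing partitions of $[q]$. Expanding each moment of $\Sigma$ in free cumulants gives the claim. ∎

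**Poisson arrivals.** Consider a test that uses $n$ copies, where $d\le n\le d^{2-\delta}/4$. Put $\nu=4n/N$, so that
$$1/d\le\nu\le d^{-\delta}.$$
Our bounds are uniform over tests, so we fix the test's random seed.

A *source* $\omega\succeq0$ emits copies of $\omega/\operatorname{tr}\omega$ at Poisson rate $\operatorname{tr}\omega$ during the time interval $[0,\nu]$. The test measures each copy on arrival. Copies after the $n$th are measured in a fixed basis and ignored, and the test rejects if fewer than $n$ arrive. For the source $gg^\dagger$ of our instances, at least $n$ copies arrive with probability $1-o(1)$.

Let $\mu_t$ be the POVM in use at time $t$, which is determined by earlier outcomes. The outcome $\phi$ occurs at rate $(\phi^\dagger\omega\phi)\,\mu_t(d\phi)$. Write $\mathbb E_0$ for expectation under the source $I$. Relative to that source, a transcript $T$ with outcomes $\phi_1,\dots,\phi_m$ has likelihood
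$$
\ell_T(\omega)=e^{\nu(N-\operatorname{tr}\omega)}\prod_{i=1}^m\phi_i^\dagger\omega\phi_i .
$$
If $\chi(T)\in\{0,1\}$ is the decision, then the acceptance probability given $\Sigma$ is
$$
f(\Sigma)=\mathbb E_0\big[\chi(T)\,\mathbb E_{g\sim\mathcal{CN}(0,S)}\,\ell_T(gg^\dagger)\big].
$$
This is a Gaussian average of a function with values in $[0,1]$. Differentiating the Gaussian density shows that derivatives of $f$ of any fixed order are at most $d^{O(1)}$ on the set $\Sigma\succeq I/2$.

Let $\partial$ be the $d\times d$ matrix of derivatives in $\Sigma$, arranged so that $\operatorname{tr}(u\partial)$ differentiates along $u$. We write $\partial^j$ for its matrix power, and put $\bar f(a,b)=\mathbb Ef(\Sigma_{a,b})$.

**Lemma 4.4.** *For every integer $p\ge3$,*
$$
\frac{\partial\bar f}{\partial a}=\sum_{j=2}^{p-1}\Big(\frac ad\Big)^{j-1}\mathbb E\operatorname{tr}(\partial^jf)+\Big(\frac ad\Big)^{p-1}\mathbb E\operatorname{tr}(W_1\partial^pf).
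$$
*The same identity holds with $b,W_2$ in place of $a,W_1$.*

*Proof.* For a smooth function $h(\Sigma)$ that is bounded together with its derivatives, Gaussian integration by parts in $G_1$ gives $\mathbb E[W_1h]=\mathbb E[hI+\frac adW_1\partial h]$. Applying this to the entries of $\partial^jf$ yields
$$
\mathbb E\operatorname{tr}(W_1\partial^jf)=\mathbb E\operatorname{tr}(\partial^jf)+\tfrac ad\,\mathbb E\operatorname{tr}(W_1\partial^{j+1}f).
$$
Iterate, starting from $\partial\bar f/\partial a=\mathbb E\operatorname{tr}((W_1-I)\partial f)$. ∎

### 4.2 Derivative bounds

Throughout this section and the appendices, $\Sigma$ is fixed with $I/2\preceq\Sigma\preceq3I$.

**Proposition 4.5.** *For fixed $j\ge2$ and any $d\times d$ matrix $M$ with $\|M\|_\infty\le5$:*

1. $|\operatorname{tr}(M\partial^jf)|=\widetilde O(\nu^{j/2}d^j)$.
2. *If $j\ge3$, then* $|\operatorname{tr}(\partial^jf)|=\widetilde O(\nu^{j/2}d^{j-1})$.
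3. $|\operatorname{tr}(\partial^2f)|=O(\nu d^{3/2})$.

We first convert derivatives in $\Sigma$ into derivatives in the source. Let $\mathsf D$ be the $N\times N$ matrix of derivatives in $\omega$, so that $\mathsf De^{\operatorname{tr}(D\omega)}=De^{\operatorname{tr}(D\omega)}$. For a polynomial $\mathcal A(D;g)$ in the entries of $D$, $g$ and $\bar g$, define
$$
[\![\mathcal A]\!]=\mathbb E_0\Big[\chi(T)\,\mathbb E_g\big(\mathcal A(\mathsf D;g)\,\ell_T\big)(gg^\dagger)\Big].
$$
The derivatives are taken before substituting $\omega=gg^\dagger$.

Let $Y_l=D(SD)^{l-1}$. Let $\mathcal O$ be the operator on $(\mathbb C^N)^{\otimes j}$ that applies $M$ to the first $A$ factor and then permutes the $A$ factors by a $j$-cycle $c$.

**Lemma 4.6.** *For every $L\ge1$,*
$$
\operatorname{tr}(M\partial^jf)=\sum_{U\subseteq[j]}\frac1{|U|!}\Big[\!\!\Big[\operatorname{tr}\Big(\Pi_j\mathcal O\bigotimes_{v=1}^jR_v^U\Big)\Big]\!\!\Big],\qquad
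R_v^U=\begin{cases}Y_1+\dots+Y_L,&v\notin U,\\ Y_L\,gg^\dagger D,&v\in U.\end{cases}
$$

*Proof.* First replace $\ell_T(\omega)$ by $e^{\operatorname{tr}(D\omega)}$, with $D$ Hermitian and close to $-\nu I$. Its Gaussian average is $\det(I-SD)^{-1}$. Replacing $S$ by $S+u$ multiplies this by
$$
\det(I-uR)^{-1}=\sum_{j\ge0}\frac1{j!}\operatorname{tr}\big(\Pi_j(uR)^{\otimes j}\big),\qquad R=D(I-SD)^{-1}.
$$
So $\operatorname{tr}(M\partial^j)$ multiplies the average by $\operatorname{tr}(\Pi_j\mathcal OR^{\otimes j})$.

With $C_D=(S^{-1}-D)^{-1}$, we have $R=\sum_{l\le L}Y_l+Y_LC_DD$. Expand $R^{\otimes j}$ according to the set $U$ of factors that take the last summand.

Tilting the law of $g$ by $e^{g^\dagger Dg}$ gives $\mathcal{CN}(0,C_D)$. Under that law, Wick's formula gives
$$\mathbb E(Y_Lgg^\dagger D)^{\otimes U}=(Y_LC_DD)^{\otimes U}\Pi_U,$$
where $\Pi_U$ sums the permutations of $U$. Since $\Pi_U\Pi_j=|U|!\,\Pi_j$, the identity holds for exponentials.

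Now set $D=-\nu I+\sum_ix_i\phi_i\phi_i^\dagger$ and differentiate once in each $x_i$ at $0$. This gives the identity for $\ell_T$. Finally, average over $T$. Absolute integrability follows from (A.2) below. ∎

The next lemma represents $[\![\cdot]\!]$ by bounded random matrices. We prove it in Appendix A.

**Lemma 4.7.** *Fix $r\ge1$. Draw $g\sim\mathcal{CN}(0,S)$ and run the test on the source $gg^\dagger$. Using additional randomness, one can define Hermitian matrix processes $X_t=(X_t^1,\dots,X_t^r)$, for $0\le t\le\nu$, with the following properties.*

1. *Always, $\|X_t^s\|_\infty=\widetilde O(1)$.*
2. *Let $\mathcal A$ be a deterministic tensor-valued multilinear function of a nonempty subset of the $X^s$. Put $\mathcal E(\mathcal A)=\sup_t\mathbb E\|\mathcal A(X_t)\|_2^2$. Then, with $s$ ranging over that subset,*
$$
\mathcal E(\mathcal A)\le\widetilde O(\nu)\sum_s\sup_t\,\mathbb E\int\big\|\mathcal A(X_t)|_{X^s=\phi\phi^\dagger}\big\|_2^2\,\mu_t(d\phi). \tag{4.1}
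$$
3. *Let $\mathcal A(X^1,\dots,X^r;g)$ be a scalar polynomial that is multilinear in the $X^s$, has bounded degree in $g,\bar g$, and has coefficients of size $d^{O(1)}$. Then*
$$
[\![\mathcal A(D,\dots,D;g)]\!]=\mathbb E[\chi\,\mathcal A(X_\nu;g)]+o(1).
$$

Call the index $s$ a *colour*. A *chain* of length $l$ is a product $X^{s_1}SX^{s_2}\cdots SX^{s_l}$ with distinct colours.

Substituting $\phi\phi^\dagger$ for one factor turns a chain into $xy^\dagger$, where $x=\Gamma\phi$ and $y=\Gamma'\phi$. Each of $\Gamma,\Gamma'$ is either $I$ or a chain times $S$, and their lengths add up to $l-1$. In particular,
$$
|x|,|y|=\widetilde O(1),\qquad\int xx^\dagger d\mu_t\preceq\widetilde O(1)I,\qquad\int yy^\dagger d\mu_t\preceq\widetilde O(1)I. \tag{4.2}
$$

**Lemma 4.8 (cf. [Liu26]).** *Let $Y$ be a chain of fixed length at least $2^{k-1}$, where $k\geq1$, or a partial or full trace of such a chain. Then $\mathcal E(Y)=\widetilde O(\nu^kN)$.*

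*Proof.* The integral in (4.1) is at most
$$\int|x|^2|y|^2d\mu_t\le\widetilde O(1)\min\{\|\Gamma\|_2^2,\|\Gamma'\|_2^2\}.$$
This is $\widetilde O(N)$, which settles $k=1$. For $k\ge2$, one of $\Gamma,\Gamma'$ has length at least $2^{k-2}$, and induction applies. ∎

Let $Y^1,\dots,Y^j$ be chains with disjoint colours. For $\sigma\in S_j$, call
$$\mathcal N=\operatorname{tr}\big(V_\sigma\mathcal O\,(Y^1\otimes\dots\otimes Y^j)\big)$$
a *network*. Each chain is a vertex with two $A$ indices and two $B$ indices, all of dimension $d$. The $A$ indices are joined according to $\sigma c$, and the $B$ indices according to $\sigma$. The resulting graph has $2j$ edges, including loops. It is connected, because $c$ is a $j$-cycle.

**Lemma 4.9.** *Let $j\ge2$.*

1. *Every network satisfies $\mathcal E(\mathcal N)=\widetilde O(\nu^jd^{2j})$.*
2. *If $M=I$ and $j\ge3$, then $\mathcal E(\mathcal N)=\widetilde O(\nu^jd^{2j-2})$.*
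3. *If $M=I$, $j=2$ and some chain has length at least two, then $\mathcal E(\mathcal N)=\widetilde O(\nu^3d^3)$.*

*Proof.* **Part 1.** Absorb $M$ into the first chain, which preserves (4.2). For a set $U$ of vertices, let $\mathcal N_U$ be the tensor obtained by contracting the edges inside $U$, with $\mathcal N_\emptyset=1$. For $v\in U$, let $e(v,U)$ count the edges at $v$ that are loops or leave $U$.

The linear map $Y^v\mapsto\mathcal N_U$ has squared Hilbert–Schmidt norm $d^{e(v,U)}\|\mathcal N_{U\setminus v}\|_2^2$. Applying (2.1) to each of its coordinates gives
$$
\int\big\|\mathcal N_U|_{Y^v=xy^\dagger}\big\|_2^2\,d\mu_t\le\widetilde O\big(d^{e(v,U)}\big)\,\|\mathcal N_{U\setminus v}\|_2^2 . \tag{4.3}
$$
Using (4.1) $j$ times, we obtain
$$
\mathcal E(\mathcal N)\le\widetilde O(\nu^j)\sum_{(v_1,\dots,v_j)}\ \prod_{i=1}^jd^{\,e(v_i,\{v_1,\dots,v_i\})},
$$
where the sum is over orderings of the vertices. Each edge is counted once, at its earlier endpoint. So each product equals $d^{2j}$.

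**Part 2.** We save a factor $d^2$ in every ordering.

Suppose that $v$ has no edge to $U\setminus v$. After substitution, $\mathcal N_U$ is $\mathcal N_{U\setminus v}$ tensored with $xy^\dagger$ or a partial trace of it. By (4.2), inequality (4.3) then holds with exponent $2$. By connectivity, $v$ has at most one loop. So this saves $d$ if $v$ has a loop, and $d^2$ otherwise.

This observation always applies to $v_1$. It also applies to $v_2$ unless the two are adjacent. The only remaining case is that $v_1$ has a loop, say on $B$, and is adjacent to $v_2$.

In that case $Z=\mathcal N_{\{v_1\}}$ is a matrix on $A$. Let $U=\{v_1,v_2\}$. After substitution at $v_2$, the tensor $\mathcal N_U$ is $(Z\otimes I)xy^\dagger$, or $xy^\dagger(Z\otimes I)$, or a partial trace of one of these. Since $\|Z\otimes I\|_2^2=d\|Z\|_2^2$, inequality (4.3) holds with exponent $1$.

On the other hand, $e(v_2,U)\ge2$. Otherwise $v_2$ would have a $B$ loop and two edges to $v_1$, making $U$ a connected component although $j\geq3$. This saves the second factor $d$.

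**Part 3.** Up to exchanging $A$ and $B$, the network is $\operatorname{tr}(Z_1Z_2)$ with $Z_i=\operatorname{tr}_BY^i$. Suppose that $Y^1$ has length at least two. We first show that any chain $Y'$ sharing no colour with $Y^2$ satisfies
$$
\mathcal E\big((Z_2\otimes I)Y'\big)=\widetilde O(\nu^2d^3). \tag{4.4}
$$
A substitution in $Y'$ gives an integral of at most $\widetilde O(d)\|Z_2\|_2^2$. A substitution in $Y^2$ replaces $Z_2^\dagger Z_2$ by
$$[y][x]^\dagger[x][y]^\dagger\preceq|x|^2\operatorname{tr}_B(yy^\dagger),$$
whose integral is at most $\widetilde O(d)I$. This substitution therefore gives at most $\widetilde O(d)\|Y'\|_2^2$. Now (4.1) and Lemma 4.8 yield (4.4).

Apply (4.1) to $\operatorname{tr}(Z_1Z_2)$. A substitution in $Y^2$ contributes $\widetilde O(\nu d)\,\mathcal E(Z_1)=\widetilde O(\nu^3d^3)$, by Lemma 4.8 with $k=2$. A substitution in $Y^1$ gives $y^\dagger(Z_2\otimes I)x$, where one of $x,y$ has the form $Y'S\phi$ for a chain $Y'$. The adjoint of a chain is a chain, so we may assume that it is $x$. By (4.4), this also contributes $\widetilde O(\nu^3d^3)$. ∎

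One term needs a bound without logarithmic factors. We prove it in Appendix B.

**Lemma 4.10.** *Let $v(D)$ be the traceless part of $\operatorname{tr}_BD$, or of $\operatorname{tr}_AD$. Then $[\![\operatorname{tr}(v(D)^2)]\!]=O(\nu d^{3/2})$.*

*Proof of Proposition 4.5.* Apply Lemma 4.6 with $L=2^{k-1}$, and expand $\Pi_j$ and the sums of the $Y_l$. In each of the boundedly many terms, give every occurrence of $D$ its own colour and apply Lemma 4.7(3). All three target bounds are at least $1$, so errors $o(1)$ are harmless.

A term with $U\neq\emptyset$ contains a chain $Y$ of length $L$, and is at most $\widetilde O(d^{2j})(1+|g|)^{2j}\|Y\|_2$ in absolute value. By Cauchy–Schwarz and Lemma 4.8, its expectation is $\widetilde O(d^{4j+1}\nu^{k/2})$. This is $o(1)$ for a large constant $k$.

A term with $U=\emptyset$ is a network, and contributes at most $\sqrt{\mathcal E(\mathcal N)}+o(1)$. Parts 1 and 2 now follow from Lemma 4.9.

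In part 3, networks with a chain of length at least two contribute $\widetilde O(\sqrt\nu)\cdot\nu d^{3/2}$. The others come from
$$
\operatorname{tr}\big((\operatorname{tr}_BD)^2\big)=\operatorname{tr}(v(D)^2)+(\operatorname{tr}D)^2/d
$$
and its analogue for $\operatorname{tr}_A$. Lemma 4.10 bounds the first summand. Two applications of (4.1) give $\mathcal E(\operatorname{tr}X^1\operatorname{tr}X^2)=\widetilde O(\nu^2N^2)$, so the second summand contributes $\widetilde O(\nu d)$. ∎

### 4.3 Putting things together

*Proof of Theorem 4.2.* Suppose that an estimator uses $n\le d^{2-\delta}/4$ copies. By adding unused copies, assume $n\ge d$. Consider any test obtained by thresholding its output.

Insert Proposition 4.5 into Lemma 4.4, with $p=\lceil4/\delta\rceil$. The event that some $\|W_i\|_\infty$ exceeds $5$ contributes $e^{-\Omega(d)}$. The terms with $3\le j<p$ are $\widetilde O(\nu^{3/2})$, and the last term is $\widetilde O(d\nu^{p/2})$. Hence, uniformly in $a$ and $b$,
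$$
\frac{\partial\bar f}{\partial a}=a\,h+o(1),\qquad\frac{\partial\bar f}{\partial b}=b\,h+o(1),\qquad h=\frac1d\,\mathbb E\operatorname{tr}(\partial^2f)=O\Big(\frac n{d^{3/2}}\Big). \tag{4.5}
$$
If the moments in Lemma 4.3 at two parameter pairs are separated beyond the estimator's error, then a suitable threshold makes $\bar f$ differ between them by at least $\frac13-0.02-o(1)\ge\frac14$.

For $q\ge3$, follow the arc $(a,b)=\frac14(\cos\theta,\sin\theta)$ with $0\le\theta\le\pi/4$. Between its endpoints $\kappa_2$ is unchanged, and every $\kappa_j$ with $j\ge3$ strictly decreases. So $m_q$ decreases by a positive constant, and the endpoints are separated for small $\varepsilon$. But $a\,da+b\,db=0$ along the arc, so by (4.5) the value of $\bar f$ changes by $o(1)$. This is a contradiction.

For $q=2$, it suffices by monotonicity to treat $d^{-1/2}\le\varepsilon\le1/400$. Keep $b=0$ and move $a$ from $1/5$ to $1/5+20\varepsilon$. Then $m_2$ grows by at least $8\varepsilon$. A successful estimate of $dP_2$ is within $2.1\varepsilon+O(1/d)<4\varepsilon$ of $m_2$, so the endpoints are separated. Now (4.5) gives $\frac14\le O(\varepsilon n/d^{3/2})+o(1)$, that is, $n=\Omega(d^{3/2}/\varepsilon)$. This exceeds $d$, so no unused copies were added. ∎

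## A Bounded martingales for pure states

Put $C=(S^{-1}+\nu I)^{-1}$, so that $I/3\preceq C\preceq3I$. Tilting $\mathcal{CN}(0,S)$ by $e^{-\nu|g|^2}$ gives $\mathcal{CN}(0,C)$.

Write $z_i=z_{\phi_i}$ and $\Phi=\prod_iz_i$, and let $\Phi_{-U}$ omit the factors indexed by $U$. Then
$$
\ell_T(gg^\dagger)\prod_{i\in U}|z_i|^{-2}=e^{\nu(N-|g|^2)}|\Phi_{-U}|^2 . \tag{A.1}
$$
Comparing powers of $x$ in the identity $\mathbb E_0\ell_T(gg^\dagger+xI)=1$ gives
$$
\mathbb E_0\sum_{|U|=k}e^{\nu(N-|g|^2)}|\Phi_{-U}|^2=\frac{(\nu N)^k}{k!}. \tag{A.2}
$$

*Proof of Lemma 4.7.* Give each arrival an independent uniform colour in $[r]$. Let
$$H_s(z)=1-\cos(3^s\log N\cdot\operatorname{Re}z),$$
and define
$$
Z_t^s=r\sum_{\substack{i\text{ of colour }s\\ \text{arriving by time }t}}\frac{H_s(z_i)}{|z_i|^2}\,\phi_i\phi_i^\dagger,\qquad
X_t^s=Z_t^s-\int_0^t\!\!\int H_s(z_\phi)\,\phi\phi^\dagger\,\mu_{t'}(d\phi)\,dt'.
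$$
We prove properties 2 and 3 for these processes, and then stop them to obtain property 1.

**Property 2.** Given $g$, an outcome $\phi$ of colour $s$ occurs at rate $|z_\phi|^2\mu_t(d\phi)/r$. It causes a jump $\zeta\phi\phi^\dagger$ with $0\le\zeta\le\Lambda:=r9^r\log^2N$. The rate times $\zeta$ is $H_s\,d\mu_t\le2\,d\mu_t$. Hence the $X^s$ are finite-variation martingales, and no two of them jump together.

By the product rule, $\mathcal A(X_t)$ is also a finite-variation martingale starting at $0$. Its second moment is the expected sum of its squared jumps. The rate times $\zeta^2$ is at most $2\Lambda\,d\mu_t$, which gives (4.1). The same argument applies if all the processes are stopped at a common stopping time.

**Property 3.** Let $\mathring X^s$ be defined like $X_\nu^s$, with $1$ in place of $H_s$. Averaging
$$
\prod_{s=1}^r\Big(e^{\nu(N-\operatorname{tr}\omega_s)/r}\prod_{i\text{ of colour }s}\phi_i^\dagger\omega_s\phi_i\Big)
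$$
over colourings gives $\ell_T(\frac1r\sum_s\omega_s)$. Differentiate once in each $\omega_s$, and set every $\omega_s$ equal to $gg^\dagger$. For fixed $T$, all $z_i$ are nonzero for almost every $g$. We obtain the exact identity
$$[\![\mathcal A(D,\dots,D;g)]\!]=\mathbb E[\chi\,\mathcal A(\mathring X;g)].$$

It remains to insert the factors $H_s$. Fix $T$ and the colouring. Expand each $\mathring X^s$ and $X_\nu^s$ into its sum over outcomes and its integral, and expand $\mathcal A$ into monomials $\overline{Q_1(g)}Q_2(g)$. A term selects one unit vector $\phi^s$ for each colour. Let $U$ index the selected vectors that come from the sums. These outcomes are distinct, because their colours differ.

By (A.1), inserting the $H_s$ changes the term by a coefficient of size $d^{O(1)}$ times
$$
\mathbb E_g\Big[e^{\nu(N-|g|^2)}\;\overline{Q_1\Phi_{-U}}\;Q_2\Phi_{-U}\;\Big(\prod_sH_s(z_{\phi^s})-1\Big)\Big]. \tag{A.3}
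$$
The last factor is a linear combination of waves $e^{i\operatorname{Re}z_\kappa}$, with coefficients of total size below $2^r$. Their frequencies are
$$\kappa=\log N\sum_s\epsilon_s3^s\phi^s,\qquad\epsilon\in\{0,\pm1\}^r\setminus\{0\}.$$
The largest power of $3$ dominates, so $|\kappa|\ge\log N$ for any unit vectors $\phi^s$. By Fact 2.2 for the covariance $C$, the absolute value of (A.3) is at most
$$
2^re^{-(\log N)^2/24}\;\mathbb E_g\big[e^{\nu(N-|g|^2)}|\Phi_{-U}|^2(|Q_1|^2+|Q_2|^2)\big].
$$
Sum over all terms and apply $\mathbb E_0$. Each integral has total mass $\nu N$, and (A.2) controls the sums over $U$. The total change is at most $d^{O(1)}e^{-(\log N)^2/24}=o(1)$.

**Property 1.** The integral part of $X_t^s$ has operator norm at most $2\nu$. By the Golden–Thompson inequality, a jump increases $\operatorname{tr}e^{Z^s/\Lambda}$ by at most $2(\zeta/\Lambda)\,\phi^\dagger e^{Z^s/\Lambda}\phi$. The expected rate of increase is therefore at most $(4/\Lambda)\operatorname{tr}e^{Z^s/\Lambda}$, which gives $\mathbb E\operatorname{tr}e^{Z_\nu^s/\Lambda}\le2N$.

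Stop all the processes as soon as some $\|Z_t^s\|_\infty$ exceeds $\Lambda\log^2N$. The stopped processes satisfy property 1. Since each $Z_t^s$ is increasing, stopping occurs with probability at most $2rNe^{-\log^2N}$. With or without stopping, $\mathcal A(X_\nu;g)$ has second moment $d^{O(1)}$, because it is bounded by a polynomial in $d$, $|g|$ and the number of arrivals. By Cauchy–Schwarz, property 3 is preserved. ∎

## B The leading term

Here we replace division by $z_i$ with an operator that has bounded norm. All norms and inner products of polynomials refer to the covariance $C$ of Appendix A.

**Lemma B.1.** *For each unit vector $\phi$ there is an operator $J_\phi$ on polynomials such that*
$$
z_\phi^*J_\phi=I,\qquad\|J_\phi\|\le\sqrt3,\qquad[J_\phi,z_{\phi'}]=-(\phi'^\dagger C\phi)J_\phi^2\quad\text{for all }\phi'.
$$

*Proof.* Choose independent standard Gaussian coordinates in which $z_\phi=\lambda w_1$, where $\lambda^2=\phi^\dagger C\phi\ge1/3$. Let $\mathcal I$ be integration in $w_1$ from $0$, and set $J_\phi=\mathcal I/\lambda$.

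We have $z_\phi^*=\lambda\,\partial/\partial w_1$, and $\|\mathcal I\|\le1$ since $\|w_1^k\|^2=k!$. Integration by parts gives $[\mathcal I,w_1]=-\mathcal I^2$, and $\mathcal I$ commutes with the other coordinates. Finally, the coefficient of $w_1$ in $z_{\phi'}$ is $\phi'^\dagger C\phi/\lambda$. ∎

*Proof of Lemma 4.10.* Put $v_i=v(\phi_i\phi_i^\dagger)$, so that $\|v_i\|_2\le1$. Since $v(I)=0$, derivatives of the exponential factor in $\ell_T$ do not contribute. Hence
$$
[\![\operatorname{tr}(v(D)^2)]\!]=2c_0\,\mathbb E_0[\chi\,\Xi],\qquad\Xi=\sum_{i<i'}\operatorname{tr}(v_iv_{i'})\,\|\Phi_{-\{i,i'\}}\|^2,
$$
where $c_0=e^{\nu N}/\det(I+\nu S)$.

**Conditioning on the number of arrivals.** Under the source $I$, arrival times are independent of the sequence of outcomes. Condition on there being $m$ arrivals, and write $\mathbb E$ for the resulting expectation. Given the earlier outcomes, $\phi_k$ satisfies
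$$
\mathbb E\,\phi_k\phi_k^\dagger=I/N,\qquad\mathbb E\,v_k=0,\qquad\mathbb E|\operatorname{tr}(v_kZ)|^2\le\|Z\|_2^2/d. \tag{B.1}
$$
The last inequality is (2.1), applied to the traceless part of $Z$ tensored with $I$.

Let $\lambda_k=\mathbb E\|z_1\cdots z_k\|^2$. Since $\|z_\phi F\|^2\ge\|F\|^2/3$, we have $\lambda_{k-1}\le3\lambda_k$, and so $\mathbb E|\Xi|\le9m^2\lambda_m$. We claim that
$$
\mathbb E|\Xi|=O(m/\sqrt d)\,\lambda_m\qquad\text{for }m\le10\nu N. \tag{B.2}
$$
The weights $c_0\lambda_m\Pr_0[m]$ give the law of $m$ under the random source $gg^\dagger$. Under that law, $m\le10\nu N$ except with probability $e^{-\Omega(d)}$, and $m$ has polynomially bounded moments. So (B.2) implies the lemma.

**Writing $\Xi$ as an inner product.** For $\alpha\ge0$, let $\mathbf J_i^\alpha=(C\phi_i)^{\otimes\alpha}\otimes J_{\phi_i}^{\alpha+1}$. This maps polynomials to tensor-valued polynomials, and has norm $O(1)$ for fixed $\alpha$. For a polynomial $F$, define
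$$
\Psi_k^{\alpha}[F]=\sum_{i\le k}v_i\otimes\mathbf J_i^\alpha\Big(F\prod_{h\le k,\ h\ne i}z_h\Big),
$$
$$
\Psi_k^{\alpha,\beta}[F]=\sum_{i<i'\le k}\operatorname{tr}(v_iv_{i'})\,\mathbf J_{i'}^\beta\mathbf J_i^\alpha\Big(F\prod_{h\le k,\ h\ne i,i'}z_h\Big).
$$
Because $z_i^*z_{i'}^*J_{\phi_{i'}}J_{\phi_i}=I$, we have $\Xi=\langle\Phi,\Psi_m^{0,0}[1]\rangle$. By Cauchy–Schwarz, it suffices to show that $\mathbb E\|\Psi_m^{0,0}[1]\|^2=O(m^2/d)\,\lambda_m$.

**Adding one outcome.** Let $\Psi$ be either $\Psi^\alpha$ or $\Psi^{\alpha,\beta}$, and let $\gamma$ be its last superscript. Then
$$
\Psi_k[F]=\Psi_{k-1}[z_kF]+\mathbf J_k^\gamma\Theta. \tag{B.3}
$$
In the first case $\Theta=v_k\otimes Fz_1\cdots z_{k-1}$, and in the second $\Theta=\operatorname{tr}(v_k\Psi_{k-1}^\alpha[F])$.

The commutator in Lemma B.1 gives
$$
\Psi_{k-1}[z_kF]=z_k\Psi_{k-1}[F]-\phi_k^\dagger\cdot\Psi^+ .
$$
Here the dot contracts the one additional tensor index, and $\Psi^+$ is respectively
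$$
(\alpha+1)\Psi_{k-1}^{\alpha+1}[F]\qquad\text{or}\qquad(\alpha+1)\Psi_{k-1}^{\alpha+1,\beta}[F]+(\beta+1)\Psi_{k-1}^{\alpha,\beta+1}[F].
$$
The inner product of the two summands in (B.3) is therefore
$$
\big\langle\Psi_{k-1}[F],\,(C\phi_k)^{\otimes\gamma}\otimes J_{\phi_k}^\gamma\Theta\big\rangle-\big\langle\phi_k^\dagger\cdot\Psi^+,\,\mathbf J_k^\gamma\Theta\big\rangle .
$$
Take $F$ independent of the outcomes. If $\gamma=0$, the first term has mean zero, because $\Theta$ is linear in $v_k$. If $\gamma\ge1$, it contracts an index of $\Psi_{k-1}[F]$ with $C\phi_k$. By (B.1), contraction with $\phi_k$ or $C\phi_k$ multiplies the expected squared norm by $O(1/N)$. Using $2|\langle u,u'\rangle|\le\|u\|^2+\|u'\|^2$, we conclude that
$$
\mathbb E\|\Psi_k[F]\|^2\le\mathbb E\|\Psi_{k-1}[z_kF]\|^2+O\Big(\mathbb E\|\Theta\|^2+\frac{\mathbb E\|\Psi_{k-1}[F]\|^2+\mathbb E\|\Psi^+\|^2}N\Big). \tag{B.4}
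$$

**Solving the recursion.** Let $F_l$ be a product of $l$ forms $z_\phi$ with independent Haar-random unit vectors $\phi$. Given the earlier outcomes, (B.1) shows that $z_kF_l$ and $F_{l+1}$ have the same second-moment kernel $\mathbb E[F(g)\overline{F(g')}]$. Consequently
$$
\mathbb E\|\Psi_{k-1}[z_kF_l]\|^2=\mathbb E\|\Psi_{k-1}[F_{l+1}]\|^2,\qquad\mathbb E\|z_1\cdots z_kF_l\|^2=\lambda_{k+l}.
$$
Let $u^\alpha$ and $u^{\alpha,\beta}$ be the maxima of $\mathbb E\|\Psi_k[F_l]\|^2/\lambda_{k+l}$ over $k+l\le m$, for the two families. Telescope (B.4) with $k+l$ fixed, and bound $\Theta$ using (B.1). Since $m/N=O(d^{-\delta})$, we obtain
$$
u^\alpha\le O(m)+O(d^{-\delta})\,(u^\alpha+u^{\alpha+1}),
$$
$$
u^{\alpha,\beta}\le O(m/d)\,u^\alpha+O(d^{-\delta})\,(u^{\alpha,\beta}+u^{\alpha+1,\beta}+u^{\alpha,\beta+1}).
$$
For fixed indices, the triangle inequality gives $u^\alpha=O(m^2)$ and $u^{\alpha,\beta}=O(m^4)$. Iterate each recursion $\lceil5/\delta\rceil$ times and use $m\le d^2$. This yields $u^\alpha=O(m)$ for every fixed $\alpha$, and then $u^{0,0}=O(m^2/d)$. Hence (B.2) holds. ∎
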